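# SMOOTHING A SUM TERM BY TERM: THE EXACT PRICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex objective $\sum_i\phi(A_i\mathbf x+\mathbf b_i)$ is usually smoothed one term at a time, with approximations and parameters that do not depend on the offsets $\mathbf b_i$. We ask how much this loses against the best smoothing of the whole sum. Quality is measured by the product $\alpha\beta$ of the Beck–Teboulle parameters $(\alpha,\beta,0)$ over the entire space. For every nonaffine Lipschitz convex $\phi$, we determine exactly the worst ratio over all numbers of terms, dimensions, norms, and linear maps. It is given by a Gaussian comparison inequality for the asymptotic function of $\phi$, and infimal convolutions with quadratic kernels achieve it. The ratio is $\pi/2$ for all scalar losses and for the Euclidean norm. It is $(1+o(1))k/(2\ln k)$ for the maximum of $k$ numbers, which is asymptotically the worst loss in $k$ variables. For sums of maxima in dimension $n$, log-sum-exp with one temperature per term loses only $O(\ln k\ln(2n))$. No termwise smoothing improves this order when $n\ge k$ is polynomial in $k$.

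**Key words.** nonsmooth convex minimization, smoothable functions, infimal convolution, asymptotic functions, log-sum-exp, cotype

**AMS subject classifications.** 90C25, 46B07

## 1. Introduction.

Smoothing methods replace a nonsmooth convex function by a nearby function with a Lipschitz gradient, to which a fast gradient scheme is then applied [8]. Beck and Teboulle [1] isolated what this requires. Suppose that for each $\mu>0$ there is a convex approximation with error $\beta\mu$ and gradient Lipschitz constant $\alpha/\mu$. Then $2\sqrt{\alpha\beta\Lambda}/\varepsilon$ iterations suffice for accuracy $\varepsilon$, where $\Lambda$ is the constant of the scheme [1, Theorem 3.1]. The quality of a smoothing is thus the product $\alpha\beta$.

Many objectives have the form

$$g_{\mathbf b}(\mathbf x)=\sum_{i=1}^m\phi(A_i\mathbf x+\mathbf b_i),\tag{1.1}$$

where $\phi$ is a simple function such as an absolute value, a norm, or a maximum. Smoothing the sum directly, for instance by its Moreau envelope [6], can be as hard as minimizing it. One therefore smooths $\phi$ in each term and adds the results, using the rules for sums and linear transformations in [1, Lemmas 2.1 and 2.2]. The approximations of $\phi$ and the resulting parameters are independent of the offsets $\mathbf b_i$. *How much larger is $\alpha\beta$ for the best smoothing of this kind than for the best smoothing of the sum?*

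Earlier optimality results concern a single function. Samakhoana and Grimmer found the optimal Euclidean smoothings of sublinear functions [11], and showed that log-sum-exp is optimal for the maximum in the $l_\infty$ norm up to a constant factor [12]. Xin and Deng [17] treat scalar powers. For sums, Scaman et al. [13, Remark 1] point out that Moreau smoothing leads to the Lipschitz constants of the individual terms rather than that of the sum. Gaussian smoothing [2] avoids this, but costs a factor of order $\sqrt n$ in $\alpha\beta$ on the Euclidean space $\mathbb R^n$.

We answer the question for every nonaffine Lipschitz convex $\phi$, for smoothing over the entire space. The worst ratio over all numbers of terms, dimensions, norms, and linear maps is exactly

$$\Gamma(\phi)^2=\sup_Y\left(\frac{\mathsf E\,\phi_\infty(Y)}{\mathsf E\,\phi_\infty(G_Y)}\right)^2 .$$

Here $\phi_\infty$ is the asymptotic function, $Y$ is a centered random vector, and $G_Y$ is the centered Gaussian vector with the same covariance.

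The upper bound uses only infimal convolutions with quadratic kernels. Its proof follows the pattern of the Kwapień–Maurey factorization theorems [5, 9]. For $\phi=|\cdot|$ in the Euclidean norm it amounts to the little Grothendieck inequality, known in optimization as Nesterov's $\pi/2$ theorem [7].

The main point is the converse: in the worst case, *no other termwise smoothing does better*. This holds even for the maximum, where one would expect log-sum-exp to be far superior to a quadratic kernel. The proof mixes random matrices of widely separated sparsity levels. A termwise smoothing must pay for every level, whereas the sum behaves like its Gaussian counterpart, because a given vector can exploit only a few levels at once.

Section 2 defines the two constants being compared. Section 3 proves the formula, and section 4 evaluates it for standard losses. Section 5 treats sums of maxima in a given dimension, where log-sum-exp regains its advantage. All lower bounds concern smoothing parameters, and we make no claim about the complexity of other algorithms.

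### 1.1. Notation.

The space $\mathbb E$ is $\mathbb R^n$ with an arbitrary norm $\|\cdot\|$, and gradients are measured in the dual norm. Euclidean norms are written $|\cdot|$, and $\mathbf e_j$ are the coordinate vectors. Expectation and probability are $\mathsf E$ and $\mathsf P$, and $\gamma_1,\gamma_2,\dots$ are independent standard normal variables. We put $\operatorname{osc}f=\sup f-\inf f$.

A *loss* is a Lipschitz convex function $\phi:\mathbb R^d\to\mathbb R$ that is not affine. For a Lipschitz convex function $f$, the asymptotic function

$$f_\infty(\mathbf z)=\lim_{t\to\infty}\frac{f(\mathbf y+t\mathbf z)-f(\mathbf y)}{t}$$

does not depend on $\mathbf y$. It is the support function of a compact convex set, and $f(\mathbf y+\mathbf z)\le f(\mathbf y)+f_\infty(\mathbf z)$; see [10, sections 8 and 13]. The asymptotic function of (1.1) is $g_\infty(\mathbf x)=\sum_i\phi_\infty(A_i\mathbf x)$ for every $\mathbf b$.

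## 2. Joint and termwise smoothing.

We start from [1, Definition 2.1], taken over the entire space and with $K=0$.

DEFINITION 2.1 (smoothing constant). *A convex function $g:\mathbb E\to\mathbb R$ is $(\alpha,\beta,0)$-smoothable, where $\alpha,\beta>0$, if there is a decomposition $\beta=\beta_1+\beta_2$ such that each $\mu>0$ admits a differentiable convex function $g_\mu$ with*

$$g-\beta_1\mu\le g_\mu\le g+\beta_2\mu,\qquad \nabla g_\mu\ \text{ Lipschitz with constant }\alpha/\mu.\tag{2.1}$$

*The infimum of $\alpha\beta$ over all such pairs is denoted by $S(g)$.*

DEFINITION 2.2 (termwise constant). *Let $\phi$ be a loss and let $\mathbf A=(A_1,\dots,A_m)$, where $A_i:\mathbb E\to\mathbb R^d$ are linear. We denote by $T(\phi,\mathbf A)$ the infimum of $\alpha\beta$ over all $\alpha>0$ and $\beta=\beta_1+\beta_2>0$ with the following property. For each $\mu>0$ there are differentiable convex functions $\phi_1,\dots,\phi_m$ on $\mathbb R^d$ such that, for every $\mathbf b$, condition* (2.1) *holds with $g=g_{\mathbf b}$ and*

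$$g_\mu(\mathbf x)=\sum_{i=1}^m\phi_i(A_i\mathbf x+\mathbf b_i).$$

Clearly $S(g_{\mathbf b})\le T(\phi,\mathbf A)$.

*Remark* 2.1. Definition 2.2 allows much more than the rules in [1]. The functions $\phi_i$ may differ from term to term and may depend on the norm and on all the maps. Moreover, $\alpha/\mu$ need only bound the true Lipschitz constant of $\nabla g_\mu$, rather than a sum of individual constants. What is retained is the independence of the offsets, and our lower bounds use it.

The next lemma estimates $S$ from both sides. Part (a) is the classical argument by which smoothness implies type 2.

LEMMA 2.1. *Let $g:\mathbb E\to\mathbb R$ be convex and Lipschitz.*

(a) *If $Z=Z_1+\dots+Z_N$ is a sum of independent, centered, square integrable random vectors, then*

$$\mathsf E\,g_\infty(Z)\le\Big(2S(g)\sum_j\mathsf E\|Z_j\|^2\Big)^{1/2}.$$

(b) *If the norm is Euclidean, then $\sqrt{2S(g)}\le\max_{|\mathbf x|=1}g_\infty(\mathbf x)$.*

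*Proof.* (a) Let $v=\sum_j\mathsf E\|Z_j\|^2$ and $s>0$, and assume (2.1). Apply the descent lemma to one summand at a time. The linear terms have mean zero, so $\mathsf E\,g_\mu(s\mu Z)\le g_\mu(\mathbf 0)+\alpha s^2\mu v/2$. Hence

$$\frac{\mathsf E\,g(s\mu Z)-g(\mathbf 0)}{s\mu}\le\frac\beta s+\frac{\alpha sv}2 .$$

Let $\mu\to\infty$, using dominated convergence, and minimize over $s$.

(b) The function $g$ is Lipschitz with constant $M=\max_{|\mathbf x|=1}g_\infty(\mathbf x)$. Its Moreau envelopes have parameters $(1,M^2/2,0)$ by [1, Corollary 4.1]. □

We will also use the standard fact that a convex function $G$ satisfying

$$G(\mathbf x+\mathbf h)+G(\mathbf x-\mathbf h)-2G(\mathbf x)\le L\|\mathbf h\|^2\quad\text{for all }\mathbf x,\mathbf h\in\mathbb E\tag{2.2}$$

has an $L$-Lipschitz gradient. For $G\in C^2$ this follows from the Cauchy–Schwarz inequality for the Hessian, and the general case follows by mollification.

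## 3. The price of termwise smoothing.

DEFINITION 3.1 (Gaussian ratio). *The Gaussian ratio $\Gamma(\phi)$ of a loss is the least constant such that*

$$\mathsf E\,\phi_\infty(Y)\le\Gamma(\phi)\,\mathsf E\,\phi_\infty(G_Y)$$

*for every centered random vector $Y$ with finitely many values. Here $G_Y$ is centered Gaussian with the covariance of $Y$.*

Both expectations are nonnegative by Jensen's inequality. Proposition 4.1, whose proof is independent of this section, shows that $\Gamma(\phi)$ is finite.

THEOREM 3.1. *Let $\phi$ be a loss.*

(a) *For every space $\mathbb E$ and all $m$, $\mathbf A$, and $\mathbf b$,*

$$T(\phi,\mathbf A)\le\Gamma(\phi)^2\,S(g_{\mathbf b}).$$

*This remains true if each $\phi_i$ is required to be an infimal convolution of $\phi$ with a convex quadratic function.*

(b) *For every $0<\tau<\Gamma(\phi)^2$ there are $n$, $m$, and maps $A_1,\dots,A_m$ on the Euclidean space $\mathbb R^n$ such that $T(\phi,\mathbf A)>\tau\,S(g_{\mathbf b})$ for all $\mathbf b$.*

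### 3.1. Quadratic kernels.

Let $\mathcal K$ be the convex set of all quadratic functions

$$\omega(\mathbf y)=r+\langle\mathbf c,\mathbf y\rangle+\tfrac12\langle Q\mathbf y,\mathbf y\rangle\quad\text{such that}\quad\omega\ge\phi_\infty .$$

For such a function, $r\ge0$ and $Q\succeq0$. As in [1, Definition 4.2], set $\omega_\mu=\mu\,\omega(\cdot/\mu)$ and $(\phi\square\omega_\mu)(\mathbf y)=\inf_{\mathbf u}\{\phi(\mathbf u)+\omega_\mu(\mathbf y-\mathbf u)\}$.

LEMMA 3.1. *For $\omega\in\mathcal K$, the convex function $\psi=\phi\square\omega_\mu$ satisfies $\phi\le\psi\le\phi+r\mu$ and*

$$\psi(\mathbf y+\mathbf z)+\psi(\mathbf y-\mathbf z)-2\psi(\mathbf y)\le\langle Q\mathbf z,\mathbf z\rangle/\mu .$$

*Proof.* Since $\omega_\mu\ge\phi_\infty$, we have $\phi(\mathbf u)+\omega_\mu(\mathbf y-\mathbf u)\ge\phi(\mathbf y)$. The choice $\mathbf u=\mathbf y$ gives the upper bound. Finally, for every $\mathbf u$,

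$$\psi(\mathbf y+\mathbf z)+\psi(\mathbf y-\mathbf z)\le2\big[\phi(\mathbf u)+\omega_\mu(\mathbf y-\mathbf u)\big]+\langle Q\mathbf z,\mathbf z\rangle/\mu,$$

and we take the infimum over $\mathbf u$. □

The Gaussian ratio enters through the duality theory of moment problems [4].

LEMMA 3.2. *If $G$ is a centered Gaussian vector in $\mathbb R^d$ with covariance $\Sigma$, then*

$$\inf_{\omega\in\mathcal K}\big\{r+\tfrac12\operatorname{tr}(Q\Sigma)\big\}\le\Gamma(\phi)\,\mathsf E\,\phi_\infty(G).$$

*Proof.* The left side is monotone in $\Sigma$ and the right side is continuous, so we may assume $\Sigma\succ0$. For $B\succeq\mathbf a\mathbf a^T$, let $V(\mathbf a,B)$ be the supremum of $\mathsf E\,\phi_\infty(Y)$ over all finitely valued $Y$ with $\mathsf EY=\mathbf a$ and $\mathsf EYY^T=B$. This function is finite, and mixing distributions shows that it is concave. The point $(\mathbf 0,\Sigma)$ is interior to its domain, so $V$ has a supergradient $(\mathbf c,Q/2)$ there. For every $\mathbf y$ we obtain

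$$\phi_\infty(\mathbf y)\le V(\mathbf y,\mathbf y\mathbf y^T)\le V(\mathbf 0,\Sigma)+\langle\mathbf c,\mathbf y\rangle+\tfrac12\operatorname{tr}\big(Q(\mathbf y\mathbf y^T-\Sigma)\big).$$

The right side is a member of $\mathcal K$ for which $r+\frac12\operatorname{tr}(Q\Sigma)=V(\mathbf 0,\Sigma)$. By Definition 3.1, this is at most $\Gamma(\phi)\,\mathsf E\,\phi_\infty(G)$. □

*Proof of Theorem* 3.1(a). Choose $\omega_1,\dots,\omega_m\in\mathcal K$ and put $\phi_i=\phi\square(\omega_i)_\mu$. By Lemma 3.1 and (2.2), Definition 2.2 is satisfied with

$$\beta=\sum_ir_i,\qquad\alpha=\max_{\|\mathbf h\|\le1}\sum_i\langle Q_iA_i\mathbf h,A_i\mathbf h\rangle\tag{3.1}$$

(a parameter that vanishes may be replaced by any positive number). Let $\mathcal W=\operatorname{conv}\{\mathbf h\mathbf h^T:\|\mathbf h\|\le1\}$. This set is compact, so the minimax theorem [14] gives

$$\inf_{\omega_1,\dots,\omega_m}\Big(\beta+\frac\alpha2\Big)=\max_{W\in\mathcal W}\ \sum_i\ \inf_{\omega_i\in\mathcal K}\Big\{r_i+\tfrac12\operatorname{tr}(Q_iA_iWA_i^T)\Big\}.\tag{3.2}$$

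Any $W\in\mathcal W$ can be written as $\sum_j\mathbf h_j\mathbf h_j^T$ with $\sum_j\|\mathbf h_j\|^2\le1$. Put $Z=\sum_j\gamma_j\mathbf h_j$, so that $A_iZ$ is Gaussian with covariance $A_iWA_i^T$. By Lemmas 3.2 and 2.1(a), the sum on the right of (3.2) is at most

$$\Gamma(\phi)\sum_i\mathsf E\,\phi_\infty(A_iZ)=\Gamma(\phi)\,\mathsf E\,g_\infty(Z)\le\Gamma(\phi)\sqrt{2S(g_{\mathbf b})}.$$

The result follows from $\alpha\beta\le\frac12(\beta+\alpha/2)^2$. □

*Remark* 3.1. The kernels are found by minimizing the convex function $\beta+\alpha/2$ given by (3.1). They serve for all $\mu$ and all $\mathbf b$. The same proof allows a different loss in each term, with the largest of their Gaussian ratios in place of $\Gamma(\phi)$.

### 3.2. Sums with many sparsity levels.

Let $Y$ take the values $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^d$ with positive probabilities $w_1,\dots,w_N$. Fix a dimension $n$ and levels $p_1,\dots,p_R\in(0,1)$. We generate a random $d\times n$ matrix as follows.

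- Choose $t$ uniformly from $\{1,\dots,R\}$.
- Given $t$, choose the columns $\xi_1,\dots,\xi_n$ independently. With probability $p_tw_l$ a column has *type* $l$ and equals $\pm\mathbf y_l/\sqrt{p_t}$, with a fair sign. With probability $1-p_t$ it is zero.

Number the outcomes of this experiment by $i=1,\dots,m$. Let $\theta_i$ be the probability of outcome $i$ and $B_i$ its matrix. We define $A_i=\theta_iB_i$ on the Euclidean space $\mathbb R^n$. By homogeneity,

$$g_\infty(\mathbf x)=\frac1R\sum_{t=1}^Rf_t(\mathbf x),\qquad f_t(\mathbf x)=\mathsf E\Big[\phi_\infty\Big(\sum_jx_j\xi_j\Big)\,\Big|\,t\Big].\tag{3.3}$$

Each $f_t$ is sublinear and is invariant under permutations and sign changes of the coordinates.

For $0<\kappa<1$, call an outcome *$\kappa$-regular* if, for every $l$, it has at least $\kappa np_tw_l$ columns of type $l$. Let $P_\kappa$ be the probability of this event. For a convex $\psi\in C^2(\mathbb R^d)$, put

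$$L_\psi(\mathbf z)=\sup_{\mathbf y}\langle\nabla^2\psi(\mathbf y)\mathbf z,\mathbf z\rangle\in[0,\infty].$$

LEMMA 3.3 (the termwise constant is large). *Let $U$ be a centered random vector with finitely many values such that*

$$\mathsf E\,\psi(sU)-\psi(\mathbf 0)\le\frac{s^2}2\,\mathsf E\,L_\psi(Y)\tag{3.4}$$

*for all $s>0$ and all convex $\psi\in C^2(\mathbb R^d)$. Then*

$$\sqrt{2T(\phi,\mathbf A)}\ge\sqrt\kappa\,P_\kappa\,\mathsf E\,\phi_\infty(U).$$

*Proof.* Let $\alpha,\beta,\mu$, and $\phi_i$ be as in Definition 2.2. Taking $\mathbf x=\mathbf 0$ and varying the offsets independently gives $\sum_i\operatorname{osc}(\phi_i-\phi)\le\beta\mu$.

Convolve each $\phi_i$ with the same smooth probability density of small support, and call the result $\psi_i$. Since $\phi$ is Lipschitz, we can ensure that

$$\sum_i\operatorname{osc}(\psi_i-\phi)\le\beta\mu+1.$$

The convolution only averages over offsets, so $\sum_i\psi_i(A_i\mathbf x+\mathbf b_i)$ still has an $(\alpha/\mu)$-Lipschitz gradient for all $\mathbf b$. Evaluate its Hessian at $\mathbf x=\mathbf 0$ and take the supremum over each $\mathbf b_i$. This yields

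$$\sum_iL_{\psi_i}(A_i\mathbf e_j)\le\alpha/\mu,\qquad j=1,\dots,n.\tag{3.5}$$

The function $L_\psi$ is even and homogeneous of degree two. Hence every $\kappa$-regular outcome $i$ satisfies

$$\frac1n\sum_jL_{\psi_i}(A_i\mathbf e_j)\ge\kappa\,\theta_i^2\,\mathsf E\,L_{\psi_i}(Y).$$

For such $i$, inequality (3.4) with $s\mu\theta_i$ in place of $s$ gives

$$\mathsf E\,\phi(s\mu\theta_iU)-\phi(\mathbf 0)\le\operatorname{osc}(\psi_i-\phi)+\frac{s^2\mu^2}{2\kappa n}\sum_jL_{\psi_i}(A_i\mathbf e_j).$$

Sum over the regular outcomes, use (3.5), divide by $s\mu$, and let $\mu\to\infty$. We obtain

$$P_\kappa\,\mathsf E\,\phi_\infty(U)\le\frac\beta s+\frac{s\alpha}{2\kappa}.$$

The minimum of the right side over $s>0$ is $\sqrt{2\alpha\beta/\kappa}$. □

LEMMA 3.4 (the joint constant is small). *Let $Y$ be centered, let $R\ge2$, and take $p_t=R^{-2t}$. There are numbers $\eta_R\to0$, depending on $\phi$ and $Y$ but not on $n$ or $\mathbf b$, such that*

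$$\sqrt{2S(g_{\mathbf b})}\le\mathsf E\,\phi_\infty(G_Y)+\eta_R .$$

*Proof.* By Lemma 2.1(b) it suffices to bound (3.3) for $|\mathbf x|=1$. We may assume $x_1\ge\dots\ge x_n\ge0$, so that $x_j^2\le1/j$. Let $M$ be the Euclidean Lipschitz constant of $\phi_\infty$ and let $v^2=\mathsf E|Y|^2$. Given $t$, the columns are centered, have the covariance of $Y$, and satisfy $\mathsf E|\xi_j|\le v\sqrt{p_t}$.

For each $t$, split $\mathbf x=\mathbf x^{t,1}+\mathbf x^{t,2}+\mathbf x^{t,3}$ according to the index ranges

$$j\le R^{2t-1},\qquad R^{2t-1}<j\le R^{2t+1},\qquad j>R^{2t+1}.$$

The first part has at most $1/(Rp_t)$ nonzero coordinates. Therefore

$$f_t(\mathbf x^{t,1})\le Mv\sqrt{p_t}\,\|\mathbf x^{t,1}\|_1\le Mv/\sqrt R .$$

For the second part, independence gives $f_t(\mathbf x^{t,2})\le Mv\,|\mathbf x^{t,2}|$. The middle ranges for different $t$ are disjoint, and so

$$\frac1R\sum_tf_t(\mathbf x^{t,2})\le Mv/\sqrt R .$$

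In the third range we have $x_j^2\le p_t/R$. Thus $X=\sum_jx^{t,3}_j\xi_j$ is a sum of independent centered vectors of length at most $R^{-1/2}\max_l|\mathbf y_l|$. Its covariance is $|\mathbf x^{t,3}|^2$ times that of $Y$. We claim that

$$\limsup_{R\to\infty}\ \sup_{n,t,\mathbf x}f_t(\mathbf x^{t,3})\le\mathsf E\,\phi_\infty(G_Y).$$

Take any sequence of choices with $R\to\infty$, and pass to a subsequence along which $|\mathbf x^{t,3}|\to a\in[0,1]$. By Lindeberg's central limit theorem, $X$ converges in distribution to $aG_Y$. Its second moments are bounded and $\phi_\infty$ is Lipschitz, so $\mathsf E\,\phi_\infty(X)\to a\,\mathsf E\,\phi_\infty(G_Y)$. This proves the claim. Adding the three estimates completes the proof. □

*Proof of Theorem* 3.1(b). Choose a centered, finitely valued $Y$ with $\mathsf E\,\phi_\infty(Y)>\sqrt\tau\,\mathsf E\,\phi_\infty(G_Y)$. Then fix $R$ large and $\kappa$ close to $1$ so that

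$$\sqrt\kappa\,\mathsf E\,\phi_\infty(Y)>\sqrt\tau\,\big(\mathsf E\,\phi_\infty(G_Y)+\eta_R\big).$$

By Taylor's formula, (3.4) holds with $U=Y$. By the law of large numbers, $P_\kappa\to1$ as $n\to\infty$. For large $n$, Lemmas 3.3 and 3.4 therefore give $T(\phi,\mathbf A)>\tau S(g_{\mathbf b})$. □

## 4. Examples.

Every loss has a vector $\mathbf y$ with $\phi_\infty(\mathbf y)+\phi_\infty(-\mathbf y)>0$. The choice $Y=\pm\mathbf y$ shows that $\Gamma(\phi)^2\ge\pi/2$. Many common losses attain this value.

*Example* 4.1 (scalar losses and the Euclidean norm). Suppose that

$$\phi_\infty(\mathbf y)=\langle\mathbf c,\mathbf y\rangle+\int|\langle\mathbf u,\mathbf y\rangle|\,d\lambda(\mathbf u)$$

for a positive measure $\lambda$. For every $\mathbf u$ we have

$$\mathsf E|\langle\mathbf u,Y\rangle|\le\big(\mathsf E\langle\mathbf u,Y\rangle^2\big)^{1/2}=\sqrt{\pi/2}\ \mathsf E|\langle\mathbf u,G_Y\rangle|.$$

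Integrating gives $\Gamma(\phi)^2=\pi/2$. The representation holds for every loss of one variable, including the absolute, hinge, and quantile losses. It also holds for the $l_1$ and $l_2$ norms in any dimension. For these losses, and in any norm on $\mathbb E$, the factor $\sqrt{\alpha\beta}$ in the efficiency estimate can be brought within $\sqrt{\pi/2}<1.26$ of its best value by working term by term.

*Example* 4.2 ($l_1$ fitting). Let $g_{\mathbf b}(\mathbf x)=\sum_i|\langle\mathbf a_i,\mathbf x\rangle+b_i|$. For a given curvature $1/\nu_i$, the kernel in $\mathcal K$ with the smallest constant term is $\nu_i/2+y^2/(2\nu_i)$. Up to an additive constant, it produces the Huber function of width $\nu_i\mu$, and

$$\alpha\beta=\frac12\Big(\sum_i\nu_i\Big)\max_{\|\mathbf h\|\le1}\sum_i\frac{\langle\mathbf a_i,\mathbf h\rangle^2}{\nu_i}.$$

With equal widths, as in [1, section 5], this approaches $m\,S(g_{\mathbf b})$ when all rows but one tend to zero. Its infimum over the widths is at most $\frac\pi2S(g_{\mathbf b})$. In the Euclidean norm the widths are obtained from the semidefinite program $\min\{\sum_i\nu_i:\ AA^T\preceq\operatorname{diag}(\nu)\}$, where $A$ has rows $\mathbf a_i^T$. This is the dual of the relaxation studied in [7].

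*Example* 4.3 (norms). If $\phi$ is a norm, then

$$\Gamma(\phi)=\sup\frac{\big(\sum_l\phi(\mathbf y_l)^2\big)^{1/2}}{\mathsf E\,\phi\big(\sum_l\gamma_l\mathbf y_l\big)},$$

where the supremum is over finite families of nonzero vectors. One inequality follows from $\mathsf E\,\phi(Y)\le(\mathsf E\,\phi(Y)^2)^{1/2}$. For the other, take $Y=\pm\mathbf y_l/\sqrt{w_l}$ with probability $w_l$ proportional to $\phi(\mathbf y_l)^2$.

Thus $\Gamma(\phi)$ is the Gaussian cotype 2 constant of the norm, normalized with the first moment; see [16]. Since the trace class has cotype 2 [15], the price for sums of nuclear norms is bounded by an absolute constant, whatever the size of the matrices.

*Example* 4.4 (the maximum). Let $\phi(\mathbf y)=\max\{y_1,\dots,y_k\}$ with $k\ge2$. Take $Y=\mathbf e_l-\frac1k\sum_j\mathbf e_j$, where $l$ is uniformly distributed. Then $\mathsf E\,\phi(Y)=1-1/k$, while $\mathsf E\,\phi(G_Y)=k^{-1/2}\,\mathsf E\max_{j\le k}\gamma_j\le\sqrt{2\ln k/k}$. Hence

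$$\Gamma(\phi)^2\ge\frac{(k-1)^2}{2k\ln k}.$$

The next result shows that this estimate is asymptotically exact, and that no loss in $k$ variables is asymptotically worse. For norms, the order of magnitude is classical (see [16]). The proof uses the selection procedure of Dvoretzky and Rogers [3] and is given in Appendix A.

PROPOSITION 4.1. *Every loss has a finite Gaussian ratio. Uniformly over all losses on $\mathbb R^d$,*

$$\Gamma(\phi)^2\le(1+o(1))\frac d{2\ln d}\qquad\text{as }d\to\infty .$$

## 5. Is log-sum-exp still worth using?

By Theorem 3.1(b) and Example 4.4, there are sums of maxima on which every termwise smoothing loses a factor of about $k/(2\ln k)$. These sums have very many variables, and we now show that this is unavoidable. Consider the log-sum-exp approximation [1, Example 4.4] with a separate temperature $\nu_i>0$ in each term:

$$\phi_i(\mathbf y)=\nu_i\mu\ln\Big(\sum_{l=1}^ke^{y_l/(\nu_i\mu)}\Big).\tag{5.1}$$

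The choice of temperatures below is a change of density in the sense of Maurey [5].

THEOREM 5.1. *Let $\phi$ be the maximum of $k\ge2$ numbers and let $n=\dim\mathbb E$.*

(a) *For every norm and all $m$, $\mathbf A$, and $\mathbf b$, the infimum of $\alpha\beta$ over the termwise smoothings* (5.1) *is at most*

$$11\,\ln k\,\ln(2en)\,S(g_{\mathbf b}).$$

(b) *There is an absolute constant $c>0$ such that, whenever $n\ge k$, some family $\mathbf A$ on the Euclidean space $\mathbb R^n$ satisfies, for all $\mathbf b$,*

$$T(\phi,\mathbf A)\ge c\,\min\{\ln k\,\ln n,\ k^{1/8}\}\,S(g_{\mathbf b})>0 .$$

*Proof.* Part (b) is proved in Appendix B. For (a), define the seminorms

$$\rho_i(\mathbf h)=\tfrac12\big(\phi(A_i\mathbf h)+\phi(-A_i\mathbf h)\big).$$

The second derivative of (5.1) in the direction $A_i\mathbf h$ is a weighted variance of the coordinates of $A_i\mathbf h$, divided by $\nu_i\mu$. It is therefore at most $\rho_i(\mathbf h)^2/(\nu_i\mu)$, and we may take

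$$\beta=\ln k\sum_i\nu_i,\qquad\alpha=\max_{\|\mathbf h\|\le1}\sum_i\frac{\rho_i(\mathbf h)^2}{\nu_i}.$$

Let $\mathcal U\subseteq\mathbb R^m$ be the convex hull of the vectors $(\rho_i(\mathbf h)^2)_i$ with $\|\mathbf h\|\le1$. By the minimax theorem,

$$\inf_\nu\Big(\beta+\frac\alpha2\Big)=\max_{\mathbf u\in\mathcal U}\sum_i\sqrt{2u_i\ln k}.\tag{5.2}$$

Fix a nonzero $\mathbf u\in\mathcal U$. Write $u_i=\sum_j\rho_i(\mathbf h_j)^2$, where $\mathbf h_j\ne\mathbf 0$ and $\sum_j\|\mathbf h_j\|^2\le1$. Let $r\le n$ be the dimension of the span of the $\mathbf h_j$. Give this span the inner product, with norm $|\cdot|_0$, for which $\mathbf x=\sum_j\langle\mathbf x,\mathbf h_j\rangle_0\mathbf h_j$. Then $\sum_j|\mathbf h_j|_0^2=r$, and the Cauchy–Schwarz inequality gives $\rho_i(\mathbf x)^2\le u_i|\mathbf x|_0^2$ on the span.

Let $H$ take each of the values $\pm\sqrt r\,\mathbf h_j/|\mathbf h_j|_0$ with probability $|\mathbf h_j|_0^2/(2r)$. Then

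$$\mathsf E\|H\|^2\le1,\qquad\mathsf E\,\rho_i(H)^2=u_i,\qquad\rho_i(H)^2\le nu_i .$$

Take independent copies $H_1,\dots,H_{2n}$ and set $Z=\sum_{l=1}^{2n}H_l/\sqrt l$. If $u_i>0$, then

$$\sum_{l=1}^{2n}\mathsf P\Big(\frac{\rho_i(H_l)^2}l\ge\frac{u_i}2\Big)=\mathsf E\Big\lfloor\frac{2\rho_i(H)^2}{u_i}\Big\rfloor\ge1 .$$

By independence, at least one of these events occurs with probability at least $1-1/e$. Conditioning on the $H_l$ up to their signs and applying Jensen's inequality, we get

$$\mathsf E\,\rho_i(Z)\ge\mathsf E\max_l\frac{\rho_i(H_l)}{\sqrt l}\ge(1-1/e)\sqrt{u_i/2}.$$

Since $Z$ is symmetric, $\sum_i\mathsf E\,\rho_i(Z)=\mathsf E\,g_\infty(Z)$. Lemma 2.1(a) now yields

$$(1-1/e)\sum_i\sqrt{u_i/2}\le\sqrt{2S(g_{\mathbf b})\ln(2en)} .$$

Insert this in (5.2), and use $\alpha\beta\le\frac12(\beta+\alpha/2)^2$ and $4/(1-1/e)^2<11$. □

The answer to the question in the title of this section therefore depends on the dimension. When $n\ge k$ is polynomial in $k$, log-sum-exp with tuned temperatures has the optimal worst-case ratio, up to a constant factor. When the dimension is unrestricted, quadratic kernels have exactly the optimal worst-case ratio.

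## Appendix A. Proof of Proposition 4.1.

Fix a centered $Y$. After restricting to the span of its values and changing coordinates, we may assume that $Y$ has identity covariance in dimension at most $d$. Then $G=G_Y$ is a standard Gaussian vector. Subtracting a linear function, we may also assume that $\sigma=\phi_\infty$ is the support function of a compact convex set $C$ containing $\mathbf 0$. Put $w=\mathsf E\,\sigma(G)$.

Let $F_0=\{\mathbf 0\}$. Successively choose $\mathbf p_j\in C$ at the largest possible distance $a_j$ from $F_{j-1}$, and let $F_j=\operatorname{span}(\mathbf p_1,\dots,\mathbf p_j)$. The numbers $a_j$ are nonincreasing. Fix $N\ge1$. Splitting $Y$ along $F_{2N}$ and its orthogonal complement gives

$$\mathsf E\,\sigma(Y)\le a_1\sqrt{2N}+a_{2N}\sqrt d.\tag{A.1}$$

Since $\sigma(G)\ge\max\{0,\langle\mathbf p_1,G\rangle\}$, we have $a_1\le\sqrt{2\pi}\,w$.

Let $m_N=\mathsf E\max_{j\le N}|\gamma_j|$. Suppose that $X_1,\dots,X_N$ are jointly Gaussian and that each has conditional variance at least $a^2$ given its predecessors. Successive conditioning gives $\mathsf P(\max_j|X_j|\le s)\le\mathsf P(a|\gamma_1|\le s)^N$. Hence $\mathsf E\max_j|X_j|\ge a\,m_N$.

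Apply this first to $\langle\mathbf p_j,G\rangle$ for $j\le N$. The absolute values of these variables are at most $\sigma(G)+\sigma(-G)$, so $a_Nm_N\le2w$.

Next let $G'$ be the projection of $G$ onto $F_N^\perp$, and apply the same estimate to $\langle\mathbf p_j,G'\rangle$ for $N<j\le2N$. This gives

$$a_{2N}m_N\le\mathsf E\max\{\sigma(G'),\sigma(-G')\}\le\mathsf E\,\sigma(G')+\sqrt{\operatorname{Var}\sigma(G')}\le w+a_N .$$

The last step uses Jensen's inequality and the Gaussian Poincaré inequality, since $\sigma(G')$ is an $a_N$-Lipschitz function of $G$. Substituting in (A.1), we find

$$\Gamma(\phi)\le\sqrt{4\pi N}+\frac{\sqrt d}{m_N}\Big(1+\frac2{m_N}\Big).$$

In particular $\Gamma(\phi)<\infty$. For the asymptotic bound, take $N=\lceil d/\ln^2d\rceil$ and use $m_N\sim\sqrt{2\ln N}$. □

## Appendix B. Proof of Theorem 5.1(b).

For bounded $k$, any $\mathbf A$ with nonaffine $g_{\mathbf b}$ will do, because $T\ge S$ and $S>0$ by Lemma 2.1(a). We therefore assume that $k$ is large. Put

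$$q=\lfloor\tfrac12\log_2k\rfloor,\qquad J=2^q,\qquad R=\lfloor\tfrac14\log_2n\rfloor .$$

For a $J\times q$ matrix $X$ with rows $X_l$, the norm $\max_l\|X_l\|_1$ is a maximum of $J2^q\le k$ linear forms. Repeating some of them if necessary, we write it as $\phi(DX)$ with $D$ linear. We use the construction of section 3.2 with $p_t=2^{-t}$ and $Y=DE_{la}$, where $E_{la}$ is a uniformly chosen matrix unit.

*The termwise constant.* Let $U=q^{-1/2}\sum_{a=1}^q\epsilon_aDE_{la}$, where $l$ is uniform and the $\epsilon_a$ are independent fair signs. Then $\phi(U)=\sqrt q$. Taylor's formula, applied to one summand at a time, gives (3.4).

Given $t$, the number of columns of each type is binomial with mean $np_t/(Jq)\ge k^{1/4}/q$. By Chernoff's bound, $1-P_{1/2}\le Jq\exp(-k^{1/4}/(8q))\le1/2$ for large $k$. Lemma 3.3 then gives

$$2T(\phi,\mathbf A)\ge q/8.\tag{B.1}$$

*The joint constant.* We regard each column $\xi_j$ as a $J\times q$ matrix, before $D$ is applied. Let $|\mathbf x|=1$ with $x_1\ge x_2\ge\dots\ge0$, and put $x_j=0$ for $j>n$. Split the indices into the blocks $I_r=\{j:2^r\le j<2^{r+1}\}$, $r\ge0$, and let $c_r=2^{r/2}x_{2^r}$. Monotonicity gives $\sum_rc_r^2\le2$.

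Fix $t$, and consider first a block with $\lambda:=2^{r-t}\le\sqrt J$. Let $N_l$ count the indices $j\in I_r$ for which $\xi_j$ has a nonzero entry in row $l$. The block contributes at most $c_r\lambda^{-1/2}\,\mathsf E\max_lN_l$ to $f_t(\mathbf x)$. We have

$$\mathsf E\max_lN_l\le\sum_l\mathsf EN_l\le\lambda,\qquad\mathsf E\max_lN_l\le1+\sum_l\mathsf E\binom{N_l}2\le1+\frac{\lambda^2}{2J}\le\frac32 .$$

The contribution is thus at most $\frac32c_r2^{-|r-t|/2}$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, Young's convolution inequality gives

$$\frac1R\sum_{t=1}^R\sum_r\frac32\,c_r2^{-|r-t|/2}\le\frac{9\sqrt2}{\sqrt R}\le\frac{13}{\sqrt R}.$$

In the remaining blocks, $x_j^2\le p_t/\sqrt J$. Let $X$ be the sum of $x_j\xi_j$ over all of them. By independence and symmetry, each row satisfies

$$\mathsf E|X_l|^4\le3\big(\mathsf E|X_l|^2\big)^2+\sum_j\frac{x_j^4}{p_tJ}\le\frac3{J^2}+\frac1{J^{3/2}},$$

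where the sum is over those blocks. Hence

$$\mathsf E\max_l\|X_l\|_1\le\sqrt q\,\Big(\sum_l\mathsf E|X_l|^4\Big)^{1/4}\le\sqrt{2q}\,J^{-1/8}.$$

By (3.3) and Lemma 2.1(b),

$$\sqrt{2S(g_{\mathbf b})}\le13/\sqrt R+\sqrt{2q}\,J^{-1/8}.$$

Comparing with (B.1), we obtain $T(\phi,\mathbf A)\ge c'\min\{qR,J^{1/4}\}\,S(g_{\mathbf b})$ for an absolute constant $c'>0$. Since $J\ge\sqrt k/2$, this is the asserted bound. Finally, $S(g_{\mathbf b})>0$ by (B.1) and part (a). □
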